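# Perfect Demand Forecasts Do Not Guarantee Volume Discounts: Competitive Bounds for Online Placement of Geo-distributed Machine Learning Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A broker can earn volume discounts by pooling geo-distributed machine learning (ML) jobs. Li et al. gave an online algorithm for such a broker when future data volumes are unknown. We ask how well a broker can do if every job reveals its entire demand on arrival, so that only later arrivals are unknown. Without discounts, the optimal competitive ratio is then 1. We prove that if list prices exceed discounted prices by a factor of at most $\beta$, the best ratio guaranteed on all platforms is exactly $\beta$, which is attained by ignoring the discount. The lower bound holds for randomized algorithms with unlimited computation, one resource type and one common tariff. Let $R$ count the data centers and $A$ the slots with arrivals. With a common tariff, and the scaling and deployment rules that Li et al. describe, the optimal ratio is $\min\{\beta,R,\log A\}$ up to a factor polylogarithmic in this minimum. With or without spare workers, it is $\Theta(\min\{\beta,\log A\})$ once $R$ is at least the square of that minimum. The hard instances use non-metric link costs and bursty demand, and those with few data centers have very long horizons. The upper bounds use an exact offline solver.

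**Index Terms**—Geo-distributed Machine Learning; Volume Discount; Clairvoyant Online Placement; Lower Bounds

## 1 Introduction

A geo-distributed ML job trains one model on data produced at many locations. Its workers process the data and exchange updates with a parameter server (PS). Cloud providers lower their unit prices once usage passes a threshold, which a single job may never reach. Li et al. [1] therefore proposed a broker that places and rescales many jobs together. They state a competitive ratio for it that depends on prices, worker capacities and data volumes.

Their broker faces two kinds of uncertainty. It does not know how the demand of its present jobs will change, and it does not know which jobs will arrive next. Better forecasting can reduce the first kind. We remove it entirely, by letting each job disclose its whole future on arrival. The broker may still move any job at any time, at the usual deployment cost.

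Let the *depth* $\beta$ be the largest ratio of a list price to its discounted price. A 25% discount has depth $4/3$. A broker that plans every job separately is $\beta$-competitive, so any improvement on $\beta$ would guarantee some share of the discount. Our contributions are as follows.

*First*, we show that no share can be guaranteed. For every $\beta>1$ there are platforms on which every online broker has a ratio arbitrarily close to $\beta$. Their link costs are not metric, which the model of [1] permits. The bound also applies to brokers without forecasts.

*Second*, we show that few data centers (DCs) suffice. Under the rules described in [1], $O(\beta\log^3\beta)$ DCs with one common tariff force a ratio of $\Omega(\beta)$. In that setting a ratio of $R$ is always achievable, so the dependence on $R$ is nearly tight. If jobs may rent spare workers, $O(\beta^2)$ DCs suffice.

*Last*, we give an $O(\log A)$-competitive algorithm for arbitrary prices, using an exact offline solver, and prove a matching lower bound. When $R$ is unrestricted, the optimal ratio over $T$ slots is $\Theta(\min\{\beta,\log T\})$.

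Sec. 2 reviews related work and Sec. 3 defines the model. Sec. 4 gives the algorithms. Sec. 5 constructs a hard arrival sequence, and Sec. 6 implements it with ML jobs. Sec. 7 concludes.

## 2 Related Work

**Volume Discounts and Brokerage.** Wang and Wu [2] study offline acquisition under volume discounts, and Hu et al. [3] study online reservation with discounts. The model we use is from [1], whose algorithm builds on regularization [4]. The ratio stated in [1] is infinite when a job has no data at some DC, as happens in our instances. We neither use nor contradict it.

**Online Placement with Switching Costs.** Lower bounds for metrical task systems [5] rely on a single decision maker not knowing its future requests. So does the recent $\widetilde\Omega(\sqrt m)$ bound for randomized online set cover with $m$ sets [6]. A job with a perfect forecast has no such difficulty.

The closest problem is dynamic facility location [7], [8]. With $m$ facilities and $n$ clients, its online ratio is $O(\log m+\log n)$ and $\Omega(\log m)$ [9]. There the future distances are hidden, and each client uses one facility. Clairvoyant dynamic bin packing [10] has our information model, but does not allow migration. We know of no earlier lower bound for clairvoyant, movable jobs under volume discounts.

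**Techniques.** Our logarithmic algorithm combines the method of Bentley and Saxe [11] with standard doubling. Mathieu et al. [12] study related merging problems. Geometrically growing ages appear in the chronogram method [13]. Our jobs are indexed by axis-parallel lines, as in local decoding of the Hadamard code [14]. Lemma 2(a) is the familiar Johnson-type counting argument [15], and our first platform resembles label-cover reductions for network design [16].

## 3 Models and Formulation

### 3.1 Broker Service Model and Notations

There are $R$ DCs, $K$ resource types and $T$ slots. Renting an amount $h$ of resource $k$ at DC $r$ for one slot costs

$$F_k^r(h)=b_k^r h+(a_k^r-b_k^r)\min\{h,l_k^r\},\qquad 0<b_k^r\le a_k^r. \tag{1}$$

These tariffs are nondecreasing and subadditive. Their depth is $\beta=\max_{k,r} a_k^r/b_k^r$. They are *common* if they do not depend on $r$. Link costs satisfy $d^{rr'}\ge0$ and $d^{rr}=0$. The DCs, tariffs and link costs form a *platform*.

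Job $i$ lives for an interval of slots and has $D_i^r(t)$ units of data at DC $r$ in slot $t$. In each slot the broker places one PS and an integer number of workers for the job. It splits the data among the workers, each of which processes at most $P_i$ units. Each worker and each PS uses a fixed, job-specific vector of resources.

### 3.2 Cost Structure

The broker pays the four costs of [1].

1) **Transfer:** $d^{rr'}$ per unit of data sent from $r$ to $r'$.

2) **Rental:** the tariff (1), applied to the total load of all jobs.

3) **Deployment:** $c_i$ when job $i$ puts a worker or its PS at a DC where it had neither in the previous slot.

4) **Communication:** $B_i d^{rr'}$ per slot for every worker at $r$ whose PS is at $r'$.

We call transfer and communication together the *link cost*.

The text of [1] gives a job exactly $\lceil\sum_r D_i^r(t)/P_i\rceil$ workers. Its integer program also allows more, and lets a deployment indicator stay on at an empty DC. We therefore treat three models.

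- **Model E** has the exact worker count and the deployment rule above.
- **Model S** also allows spare workers.
- **Model P** allows spare workers and charges $c_i$ only on a job's first visit to each DC.

In all three, every worker pays for its connection to the PS, as the text of [1] specifies.

### 3.3 Cost Minimization Problem

An online algorithm knows the platform. It is *clairvoyant*: when a job arrives, it learns the job's parameters, departure time and all future data volumes. It is $\rho$-competitive if its expected cost on every fixed input is at most $\rho\cdot\mathrm{OPT}$, where OPT is the offline optimum. We write $A$ for the number of slots in which some job arrives.

### 3.4 Proof Idea

- **Step 1.** Each job holds a state that is expensive to change and that determines where it runs. One choice of states puts all simultaneous demand at one DC, but this choice depends on every arrival. An old job can prepare for younger jobs only by changing state after they arrive. It would have to do so each time its age doubles, which it cannot afford (Sec. 5).
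- **Step 2.** We build platforms on which ML jobs behave in this way. The location of the PS ties a job's state to the DC that serves its demand (Sec. 6).

## 4 Two Online Algorithms

### 4.1 Algorithm Design

**Solo.** When a job arrives, compute its cheapest lifetime schedule at the linear prices $b_k^r$, and follow it.

**Merge.** Number the arrival slots $0,1,\dots$. *Period* $e$ runs from arrival slot $e$ until just before the next one, or to the end. Form the following groups, each with a service window.

- At level 0, the jobs arriving in period $e$ form a group whose window is period $e$.
- At level $j\ge1$, cut the periods into consecutive blocks of $2^j$. The jobs arriving in the first half of a block form a group whose window is the second half.

In every slot of its life, a job belongs to exactly one group whose window contains that slot.

A group is fully known when its window opens, but the closing time is not. Let $o(t)$ be the least cost of serving the group alone from the opening through slot $t$, starting with nothing deployed. This function is known and nondecreasing.

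While $o(t)=0$, follow an optimal schedule for the longest such prefix. For each integer $i$, let $t_i$ be the last slot, up to the group's last departure, with $o(t_i)\le2^i$. During $(t_{i-1},t_i]$, follow a schedule attaining $o(t_i)$.

### 4.2 Competitive Ratio Analysis

**Theorem 1.** *In all three models, Solo is $\beta$-competitive and Merge is $4(1+\lceil\log_2A\rceil)$-competitive. In Model E with common tariffs, Solo is also $R$-competitive.*

*Proof.* Write the cost of a schedule as $\mathrm{Lin}+\mathrm{Fix}$, where Fix collects the second terms of (1). Lin is a sum over jobs, so Solo minimizes it. Every schedule costs at most $\beta\cdot\mathrm{Lin}$, which proves the first claim.

In Model E, the total load $h$ of a resource in a slot is the same for all schedules. With a common threshold $l$, any distribution $(h^r)$ of this load satisfies

$$\min\{h,l\}\le\sum_r\min\{h^r,l\}\le R\min\{h,l\}.$$

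So Solo's Fix is at most $R$ times that of the optimum. This proves the last claim.

For Merge, note that a subinterval of a schedule, run with nothing deployed at its start, costs no more than the whole schedule. Indeed, the whole schedule also paid to enter every DC that is occupied at that start.

Suppose a window closes at $t\in(t_{i-1},t_i]$. Its group, billed separately, has then paid at most $\sum_{i'\le i}2^{i'}=2^{i+1}\le4\,o(t)$.

Groups of one level have disjoint job sets and disjoint windows. Restrict the optimal schedule to each of them. Rental costs do not increase, since tariffs are monotone and each slot is counted at most once. The other costs do not increase, since each job is counted at most once. Hence the final values $o(t)$ of one level sum to at most OPT.

There are $1+\lceil\log_2A\rceil$ levels. By subadditivity, the pooled bill is at most the sum of the separate bills. □

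## 5 A Randomized Arrival Sequence

### 5.1 Sequence Design

Fix $\beta>1$, $0<\epsilon\le1/8$ and an overhead $\Gamma\ge1$. Set

$$\nu=\lceil\Gamma\beta/\epsilon\rceil,\qquad L=\lceil\nu/\epsilon\rceil,\qquad A=2^L. \tag{2}$$

Put $\kappa=1$ in Models E and S, and $\kappa=\nu$ in Model P. Let $\mathbb F$ be the field of size $M=2^\mu$, and let $X$ be a set of size $Q\ge2$. Draw $\xi_1,\dots,\xi_A$ independently and uniformly from a family $\Xi$ of functions $X\to\mathbb F$. These functions are the only randomness in the input.

**TABLE 1: Notation of the construction**

| Symbol | Meaning |
|---|---|
| $\nu$ | number of state changes a job can afford |
| $\kappa$ | number of states it can keep ready |
| $L$ | number of stages in its life |
| $J=LQ$ | number of its bursts |
| $V=ALQ^A$ | number of bursts of all jobs |

**Slots.** There are epochs $\tau=1,\dots,2A-1$. Epoch $\tau$ has one slot $(\tau,x)$ for each $x\in X^A$, in a fixed order.

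**Jobs.** For $p=1,\dots,A$, *batch* $p$ arrives at the start of epoch $p$ and stays for $A$ epochs. It has one job for each way of fixing all coordinates of $x$ except $x_p$. The job *matches* the $Q$ vectors with those coordinates. Each $x$ is matched by exactly one job of each batch.

**Bursts.** For $j=1,\dots,L$, *stage* $j$ of a job in batch $p$ consists of epochs $p+2^{j-1},\dots,p+2^j-1$. In the last epoch of each stage, the job *bursts* in the $Q$ slots that it matches.

**States.** A job's placement will encode a state $u\in\mathbb F$. In Models E and S, the state held in the previous slot is *ready*. In Model P, all states held so far are ready. A *renewal* is a slot in which the job holds a state that was not ready. This includes its first slot.

There is one resource type, and every DC has the tariff

$$F(h)=h+(\beta-1)\min\{h,1\}.$$

A platform *implements* the sequence if it has injective maps $\mathrm{site}_x$ from $\mathbb F$ to its DCs, and each job of batch $p$ has a demand sequence, depending on no random choice but $\xi_p$, with the following properties.

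- **(I1)** In each slot, the job either pays link cost at least $\beta J$ or holds a state $u$. If it holds $u$ while bursting in slot $(\tau,x)$, it puts load at least 1 on $\mathrm{site}_x(u+\xi_p(x_p))$. We call $u+\xi_p(x_p)$ the *height* of the burst.
- **(I2)** As long as the job has always held a state, each renewal costs at least $\beta J/\nu$ in deployment.
- **(I3)** For each $u$, some Model E schedule holds $u$ throughout. It has no link cost and has deployment cost at most $\Gamma\beta J/\nu$. Apart from one unit per burst, its load summed over all slots is at most $\epsilon J/\beta$.

Finally, call $\Xi$ *$(G,\gamma)$-evasive* if, for all sets $S_y\subseteq\mathbb F$ $(y\in X)$ of size at most $G$,

$$\Pr_{\xi\in\Xi}\Big[\exists u\in\mathbb F:\ \big|\{y:u+\xi(y)\in S_y\}\big|>\gamma Q\Big]\le\gamma .$$

### 5.2 Cost Analysis

**Lemma 1.** *Suppose a platform implements the sequence and $\Xi$ is $(\kappa L,\epsilon/\kappa)$-evasive. Then $\mathrm{OPT}\le(1+3\epsilon)V$ for every outcome, while every online algorithm has expected cost at least $(1-3\epsilon)\beta V$.*

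*Proof.* **Step 1: the offline cost.** Give the job of batch $p$ that matches $x$ the constant state $\sum_{p'\ne p}\xi_{p'}(x_{p'})$. This is well defined because it does not involve $x_p$. Every burst in slot $(\tau,x)$ then has the same height, namely $\sum_{p'}\xi_{p'}(x_{p'})$. The bursts therefore cost at most

$$V+2AQ^A(\beta-1)\le(1+2\beta/L)V\le(1+\epsilon)V.$$

By (I3) and (2), each job pays at most $\epsilon J$ for deployment. Its remaining load adds at most $\epsilon J$. There are $V/J$ jobs, so the first claim follows.

**Step 2: jobs that change state often.** Fix the algorithm's random bits. A job becomes *wasteful* when it first fails to hold a state or makes more than $\nu$ renewals. By (I1) and (I2), a wasteful job pays at least $\beta J$ in link and deployment costs, which is $\beta$ for each of its bursts. Call the jobs that never become wasteful *thrifty*.

A stage of a thrifty job is *settled* if it contains no renewal. Throughout such a stage, the job uses only the at most $\kappa$ states that were ready when the stage began. Stages are disjoint, so at most $\nu\le\epsilon L$ of a thrifty job's stages are unsettled. These stages account for at most $\epsilon V$ bursts in total.

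**Step 3: settled jobs rarely meet.** Fix a job of batch $p$ and a stage $j$, ending in epoch $\tau=p+2^j-1$. The older batches that burst in this epoch are among

$$p_i=\tau-2^i+1,\qquad j<i\le L.$$

Batch $p_i$ is then finishing stage $i$. That stage began in epoch

$$p_i+2^{i-1}=p+2^j-2^{i-1}\le p. \tag{3}$$

For $y\in X$, let $x$ be the vector with $x_p=y$ that our job matches. For each existing batch $p_i$, take its job that matches $x$. Unless that job was already wasteful when its stage $i$ began, collect the heights $u+\xi_{p_i}(x_{p_i})$ over the states $u$ ready at that moment. Let $S_y$ be the union of these heights over $i$. Then $|S_y|\le\kappa L$.

By (3), the sets $S_y$ depend only on the functions $\xi_1,\dots,\xi_{p-1}$ and on decisions made before epoch $p$. They are therefore independent of $\xi_p$.

Call a burst of our job in this stage *covered* if the job is thrifty, the stage is settled, and the burst's height lies in the corresponding $S_y$. By evasiveness, except with probability $\epsilon/\kappa$, every state lands in these sets for at most $\epsilon Q/\kappa$ values of $y$. A settled stage uses at most $\kappa$ states. So the expected number of covered bursts in this stage is at most

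$$(\epsilon/\kappa)Q+\kappa(\epsilon/\kappa)Q\le2\epsilon Q.$$

Summing over jobs and stages, at most $2\epsilon V$ bursts are covered in expectation.

**Step 4: the online cost.** Call a burst *isolated* if its job is thrifty, its stage is settled, and it is not covered.

Two isolated bursts in one slot have different heights, because the older job's height belongs to the younger job's set $S_y$. They therefore load different DCs, and each of these DCs charges at least $F(1)=\beta$.

Thus the algorithm pays at least $\beta$ in rent per isolated burst, and at least $\beta$ in other costs per burst of a wasteful job. By Steps 2 and 3, the expected number of remaining bursts is at most $3\epsilon V$. Averaging over the algorithm's random bits completes the proof. □

The proof allows the algorithm to know the entire construction in advance, except for the functions $\xi_p$ of batches that have not arrived.

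**Lemma 2.** *Let $G\ge1$ and $0<\gamma\le1$.*

*(a) If $X=\mathbb F$ and $M\ge2G/\gamma^2$, the family $\{y\mapsto\alpha y:\alpha\in\mathbb F\}$ is $(G,\gamma)$-evasive.*

*(b) If $M\ge6G/\gamma$ and $Q\ge\gamma^{-1}\log_2(M/\gamma)$, the family of all functions $X\to\mathbb F$ is $(G,\gamma)$-evasive.*

*Proof.* (a) The set $S=\{(y,z):z\in S_y\}$ has at most $GM$ points. Suppose that $n=\lceil2G/\gamma\rceil$ distinct lines each contain more than $\gamma M$ of them. Two lines share at most one point, and $n-1<2G/\gamma\le\gamma M$. Hence

$$|S|>n\gamma M-\binom n2\ge\frac{n\gamma M}{2}\ge GM,$$

a contradiction. So there are fewer than $2G/\gamma\le\gamma M$ such lines, and they have at most a $\gamma$ fraction of the slopes.

(b) For fixed $u$, the $Q$ events $u+\xi(y)\in S_y$ are independent, each with probability at most $G/M$. By the Chernoff bound, more than $\gamma Q$ of them occur with probability at most $(eG/\gamma M)^{\gamma Q}\le2^{-\gamma Q}\le\gamma/M$. Take a union bound over $u$. □

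## 6 Implementing the Sequence with ML Jobs

Both platforms are given by an undirected graph on the DCs. A link costs 0 on an edge and $\beta J$ between distinct non-adjacent DCs. Write $N[r]$ for the set consisting of $r$ and its neighbors. Every job has $B_i=1$. Each worker and each PS uses $1/W$ units of the resource, where $W$ is a large integer.

We use the following observation.

**(O)** If a job's link cost in a slot is below $\beta J$, then all its workers lie in $N[\mathrm{PS}]$. Moreover, less than one unit of its data in total is sent to DCs not adjacent to their source.

### 6.1 A Platform of Points and Lines

Take $X=\mathbb F$ and $\xi_p(y)=\alpha_py$. The platform has $R=2M^2+2M$ DCs:

- a *point* for each $(\rho,z)\in\mathbb F^2$;
- a *hub* for each non-vertical line, adjacent to the points on that line;
- a *column source* for each $\rho$, adjacent to the points $(\rho,z)$;
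- a *slope source* for each $\alpha$, adjacent to the hubs of slope $\alpha$.

Let $\rho(x)=\sum_px_p$ and $\mathrm{site}_x(z)=(\rho(x),z)$.

A job of batch $p$ has $P_i=1$ and $c_i=\beta J/(\nu M)$. In every slot it has one unit of data at each column source and at slope source $\alpha_p$. When it bursts in slot $(\tau,x)$, it has $W$ more units at column source $\rho(x)$.

**Lemma 3.** *For large enough $W$, this platform implements the sequence with $\Gamma=2$ in all three models.*

*Proof.* Suppose the job's link cost in a slot is below $\beta J$. By (O) and integrality, a source $r$ with $D$ units of data needs at least $D$ workers in $N[r]\cap N[\mathrm{PS}]$.

Only hubs are within distance two of two different column sources, so the PS is at a hub. The slope source forces its line to have slope $\alpha_p$. Write this line as

$$f(\rho)=u+\alpha_p(\rho-\sigma),$$

where $\sigma$ is the sum of the job's fixed coordinates. We call $u$ the job's state.

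For column source $\rho$, the set $N[r]\cap N[\mathrm{PS}]$ is the single point $(\rho,f(\rho))$. So every point of $f$ hosts a worker, and by (O) no other point does. A burst puts at least $W$ workers at height $f(\rho(x))=u+\alpha_px_p$. This proves (I1).

Different states give disjoint parallel lines. A renewal therefore pays for $M$ points, which proves (I2).

For (I3), keep one worker at each point of $f$. Keep the PS and one more worker at its hub, and add $W$ workers at the appropriate point for each burst. The worker count is exact and there is no link cost. Only $M+1\le2M$ DCs are ever entered. The remaining load is $(M+2)/W$ per slot, which is small enough for large $W$. □

### 6.2 A Smaller Platform for Exact Worker Counts

In Model E we can store the state in binary, so that a hub for every line is no longer needed. Identify $\mathbb F$ with $\{0,1\}^\mu$, where addition is bitwise XOR. Let $\Xi$ contain all functions.

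Introduce *state variables* $u_{i,e}$ and *output variables* $o_i$, for $i\le\mu$ and $e\le J$. There are $n=\mu(J+1)$ variables. Consider three kinds of two-literal clauses:

1. $v\vee\bar v$ for each variable $v$;
2. two clauses expressing $u_{i,e}=u_{i,1}$, for each $i$ and each $e\ge2$;
3. two clauses expressing $o_i=u_{i,1}\oplus s$, for each $i$ and each $s\in\{0,1\}$.

The platform has the following $O(M+\mu J)$ DCs:

- one for each *literal*;
- a *clause source* for each clause, adjacent to its two literals;
- a *filler source*, adjacent to all literals;
- a *pool* for each $z\in\mathbb F$, and one *feed source* adjacent to all pools;
- a *hub* for each $z\in\mathbb F$, adjacent to pool $z$, to all state literals, and to the output literals that agree with $z$.

Let $\mathrm{site}_x(z)$ be pool $z$. Every job has $c_i=\beta/\nu$. Its worker capacity $P\ge2$ is the number of clause sources.

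In a given slot, let $\delta$ be the value $\xi_p(x_p)$ of the job's current or most recent burst, with $\delta=0$ before the first one. The clauses *in use* are those of the first two kinds, and those of the third kind with $s=\delta_i$. The job has one unit of data at each clause in use. The filler source brings this total up to $nP$. The feed source has $wP$ units, where $w=W+1$ in a burst and $w=1$ otherwise.

**Lemma 4.** *For large enough $W$, this platform implements the sequence with $\Gamma=7\mu$ in Model E.*

*Proof.* The job has exactly $n+w$ workers, and each must receive exactly $P$ units. Suppose its link cost is below $\beta J$.

By (O), a clause source can receive fewer than two units, so it hosts no worker. Every clause in use therefore has a worker on one of its literals. The clauses of the first kind thus need $n$ workers. The feed data needs $w$ workers at the pools or at the feed source.

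This accounts for all workers. Hence exactly one literal of each variable is occupied, and the resulting assignment satisfies all clauses in use. Let the state be $u=(u_{i,1})_i$. The output variables then spell $u+\delta$.

The PS must be adjacent or equal to every occupied DC. Among the DCs that are adjacent or equal to a pool or the feed source, only hubs are adjacent to literals. So the PS is at a hub, and the output literals force it to be hub $u+\delta$. All $w$ remaining workers must then be at pool $u+\delta$. This proves (I1).

A change of state flips all $J$ copies of some bit. It therefore costs at least $Jc_i=\beta J/\nu$, as does the first slot. This proves (I2).

For (I3), use the placement just described with constant $u$. Send each clause's unit to a true literal, and fill the literal workers from the filler source. There is no link cost. The first slot enters $n+2$ DCs, and each burst enters at most $\mu+2$ more. The total is

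$$n+2+(\mu+2)J\le7\mu J.$$

The remaining load is $(n+2)/W$ per slot, which is small enough for large $W$. □

### 6.3 Analysis of the Complete Construction

**Theorem 2.** *Let $\beta>1$ and $0<\epsilon\le1/8$. There is a platform with one resource type and a common tariff of depth $\beta$ on which every randomized clairvoyant algorithm has ratio at least $(1-6\epsilon)\beta$. The following sizes suffice.*

| Model | $R$ | $\log A$ |
|---|---|---|
| E | $O\big(\beta\,\epsilon^{-3}\log^3(\beta/\epsilon)\big)$ | $O\big(\beta\,\epsilon^{-2}\log(\beta/\epsilon)\big)$ |
| E or S | $O(\beta^2\epsilon^{-8})$ | $O(\beta\,\epsilon^{-2})$ |
| P | $O(\beta^8\epsilon^{-14})$ | $O(\beta\,\epsilon^{-2})$ |

*If $R$ is unrestricted, the bound holds in all three models with $\log T=O(\beta\,\epsilon^{-2})$.*

*Proof.* Whenever Lemma 1 applies, some outcome of $\xi_1,\dots,\xi_A$ gives a ratio of at least

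$$\frac{1-3\epsilon}{1+3\epsilon}\,\beta\ge(1-6\epsilon)\beta.$$

It remains to choose the parameters.

For the last two rows, use Lemma 3. Here $\nu=O(\beta/\epsilon)$ and $\log_2A=L=O(\beta/\epsilon^2)$. By Lemma 2(a), we may take the least power of two with $M\ge2\kappa^3L/\epsilon^2$. Substituting $\kappa=1$ or $\kappa=\nu$ in $R=O(M^2)$ gives the stated sizes.

For the first row, use Lemma 4, so that $L=O(\mu\beta/\epsilon^2)$. Let $\mu$ be the least positive integer with $2^\mu\ge6L/\epsilon$, where $L$ is computed from $\Gamma=7\mu$. Then $\mu=O(\log(\beta/\epsilon))$ and $M=O(\mu\beta/\epsilon^3)$. Lemma 2(b) applies with $Q=\lceil\epsilon^{-1}\log_2(M/\epsilon)\rceil=O(\mu/\epsilon)$. Hence $R=O(M+\mu LQ)=O(\mu^3\beta/\epsilon^3)$.

For the last claim, modify the platform of Sec. 6.1 as follows.

- Give each $x\in X^A$ its own column source and its own $M$ points $(x,z)$.
- Give each job its own slope sources, and its own hub for every pair $(\alpha,u)$.
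- Join that hub to the job's slope source $\alpha$ and to the points $(x,u+\alpha x_p)$, for the $M$ vectors $x$ that the job matches.

The job keeps its column data at these $M$ column sources. The proof of Lemma 3 is unchanged.

Different vectors $x$ now use different sites, so all slots of an epoch can be merged into one. The proof of Lemma 1 still applies, since it bills each pair $(\tau,x)$ separately and uses only the order of the epochs. This gives $T=2A-1$. □

In the next theorem, the *optimal ratio* is the best guarantee of a randomized clairvoyant algorithm over all platforms and inputs whose parameters are at most the given values.

**Theorem 3.**

*(a) In all three models, the optimal ratio for depth $\beta$ is exactly $\beta$.*

*(b) In Model E with common tariffs, let $g=\min\{\beta,R,\log_2A\}\ge2$. The optimal ratio is $O(g)$ and $\Omega(g/\log^3g)$.*

*(c) Let $g=\min\{\beta,\log_2A\}\ge2$. The optimal ratio is $\Theta(g)$ in Models E and S if $R\ge g^2$, and in Model P if $R\ge g^8$.*

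*(d) In all three models, with $R$ unrestricted and $T\ge2$, the optimal ratio is $\Theta(\min\{\beta,\log T\})$.*

*Proof.* The upper bounds follow from Theorem 1 and $A\le T$. For (a), let $\epsilon\to0$ in Theorem 2.

For the other parts, fix $\epsilon=1/12$ and a small absolute constant $c>0$. Apply Theorem 2 with depth $cg/\log^3g$ in (b), $cg$ in (c), and $c\min\{\beta,\log T\}$ in (d). The resulting instances respect the given limits. If the chosen depth is at most 1, the trivial lower bound of 1 suffices. □

## 7 Concluding Remarks

Perfect forecasts make online placement optimal under linear prices. Under volume discounts, the best guarantee over all platforms is the one obtained by planning each job alone. A better guarantee must restrict the platform or the workload, as the bounds in terms of $R$ and $A$ do.

Our results are worst-case statements and do not conflict with the experimental savings reported in [1]. The hard platforms violate the triangle inequality, and the jobs have very large bursts. The instances with few DCs also have horizons and job counts at least doubly exponential in $\beta$.

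Three questions remain open here. We do not know the optimal ratio for metric link costs. We have not determined the exact dependence on $R$ when spare workers are allowed. Finally, Solo and Merge both solve offline problems exactly, and we make no polynomial-time claim for them.
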